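# When Do Extra Observations Start to Help? Five Phases in Bandits with Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit learning with switching costs when the learner may make $B$ extra observations over $T$ rounds. Cheng, Zhou and Ji (2023) showed that the minimax regret stays at $\widetilde\Theta(T^{2/3})$ until $B\approx T^{2/3}$, and that an optimal learner can always discard one of its two sources of feedback. Their hard instance redraws the gap between the actions in every round. We determine how far their bounds can be improved when each gap has at most $m$ monotone pieces, while the common level of the losses remains arbitrary. For any fixed number of actions, we prove lower and upper bounds that match up to logarithmic factors for all $B$ and all $m\ge2$. Extra observations start to help at $B\approx\sqrt m+m/T^{1/3}$, so the threshold $T^{2/3}$ requires a nearly linear number of pieces. The single phase transition splits into four, and the regret scales successively as $B^0$, $B^{-1/3}$, $B^{-1/5}$, $B^{-1}$ and $B^{-1/2}$. In the second and third phases, combining the two sources of feedback is polynomially better than using either one.

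## 1 Introduction

In online learning with switching costs, a learner repeatedly picks one of $K$ actions, suffers its loss, and pays one more unit whenever it changes action. For fixed $K$, the minimax regret is $\Theta(\sqrt T)$ under full information (Geulen et al., 2010) and $\widetilde\Theta(T^{2/3})$ under bandit feedback (Arora et al., 2012; Dekel et al., 2014).

Cheng et al. (2023) connected these cases by giving a bandit learner $B$ extra observations. The minimax regret is then $\widetilde\Theta(\min\{T^{2/3},T/\sqrt B\})$. Below $B=T^{2/3}$, their learner ignores the extra observations. Above it, their learner ignores the bandit feedback.

The two known hard instances are at opposite extremes. In that of Dekel et al. (2014), all losses follow one rough process and the gap between actions is constant. A single full-information round solves it. In that of Cheng et al. (2023), taken from Shi et al. (2022), the gap receives fresh noise in every round, and $T^{2/3}$ extra observations do not help. How often must the gap fluctuate to make a given budget useless, and what regret is possible when it fluctuates less?

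**Our Contributions.** We answer both questions in terms of the number $m$ of monotone pieces of each gap. The case $m=T$ is the unrestricted problem.

**(i)** We prove a lower bound for every $B$ and $m$ (Section 3). It has five phases (Table 1), separated by

$$
B_1=\max\{\sqrt m,\ m/T^{1/3}\},\quad B_2=\max\{B_1,\ \sqrt T/m^{1/4}\},\quad B_3=\sqrt T\,m^{1/6},\quad B_4=T/m^{1/3}.
$$

At $m=T$ all four equal $T^{2/3}$. The known transition is therefore the point where four transitions meet.

**(ii)** We give algorithms that match the lower bound in every phase (Section 4.1). They earn negative regret from temporary gaps and use it to pay for the variance of their estimates.

**(iii)** We show that both sources of feedback are needed between $B_1$ and $B_3$ (Section 4.2). For example, when $m=2$ and $B=T^{1/3}$, either source alone gives regret $\widetilde\Theta(T^{2/3})$, while together they give $\widetilde\Theta(T^{5/9})$.

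*Table 1: Minimax regret, up to logarithmic factors.*

| Budget | Minimax regret | Feedback needed |
|---|---|---|
| $1\le B\le B_1$ | $T^{2/3}$ | bandit feedback |
| $B_1\le B\le B_2$ | $T^{2/3}m^{1/6}B^{-1/3}$ | both sources |
| $B_2\le B\le B_3$ | $T^{3/5}m^{1/5}B^{-1/5}$ | both sources |
| $B_3\le B\le B_4$ | $Tm^{1/3}/B$ | $O(B)$ observations |
| $B_4\le B\le T$ | $\sqrt{Tm/B}$ | $O(B)$ observations |

## 2 Problem Setup

The number of actions $K\ge2$ is fixed and $T$ is sufficiently large. Constants $c,C>0$ depend only on $K$ and may change between lines. Tildes hide powers of $\log T$.

An oblivious adversary chooses $\ell_1,\dots,\ell_T\in[0,1]^K$. In round $t$, the learner plays $X_t$, sees $\ell_t[X_t]$, and may then request other entries of $\ell_t$. It may make at most $B$ requests in total. Its regret is

$$
\mathrm{Reg}=\sum_{t=1}^T\ell_t[X_t]+S-\min_k\sum_{t=1}^T\ell_t[k],\qquad S=\sum_{t=2}^T\mathbb I\{X_t\ne X_{t-1}\}.
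$$

The *gap* of a pair $(i,j)$ is $g_t^{ij}=\ell_t[j]-\ell_t[i]$. Let $\mathcal L_m$ be the set of loss sequences such that, for each pair, $[T]$ splits into at most $m$ intervals on which $g^{ij}$ is monotone. The component shared by all actions is not restricted.

The learner knows $T$, $B$ and $m$. Let $R^*(T,B,m)$ be the minimax expected regret over $\mathcal L_m$. We take integers $2\le m\le T$ and $1\le B\le T$, and write $\tau=T/B$.

## 3 Bandit Learning with Extra Observations and Piecewise Monotone Gaps

### 3.1 Minimax Regret

Define

$$
F_1=\max\{(T^2\tau^2m)^{1/6},\,(T^2\tau m)^{1/5}\},\qquad F_2=\max\{\tau m^{1/3},\,\sqrt{\tau m}\},
$$

and $F=\min\{T^{2/3},F_1,F_2\}$. Comparing these terms gives Table 1.

**Theorem 1.** *For all $1\le B\le T$ and $2\le m\le T$, we have $R^*(T,B,m)=\widetilde\Theta(F)$.*

*Remark 1.* The budget can help even when it is far smaller than $m$. For $m=T^{2/3}$, a budget of $T^{1/3+\varepsilon}$ already lowers the exponent of the regret, although almost no piece receives an extra observation.

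### 3.2 Lower Bound

**Proposition 1.** *Every learner has expected regret $\widetilde\Omega(F)$ on some sequence in $\mathcal L_m$ whose gaps take at most three values.*

The full proof is in Appendix A. We outline it here.

*Proof Sketch.* Use two actions and divide time into $N$ blocks. In each block the gap is $\pm a$ with probability $\rho$, and zero otherwise. The nonzero values are slightly biased toward a hidden sign $\chi$.

**Step 1: Hiding the blocks from bandit feedback.** There may be many more blocks than affordable switches, so even a small leak per block could reveal $\chi$. We couple the gap with the common level so that, for either action, $\chi$ only translates the law of its loss. A multi-scale random walk hides this translation.

**Step 2: Bounding information and profit.** A learner can use its feedback to identify $\chi$, or to profit from the current block. We bound both through the Hellinger distance between an active block and an inactive one.

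**Step 3: Choosing the parameters.** We take $N$ just large enough that the profit cannot offset the cost of not knowing $\chi$. ∎

### 3.3 Insights from Lower Bound Analysis

Ignoring logarithms, the exponents arise as follows. The extra observations meet about $n=\rho B$ active blocks. A relative bias of $1/\sqrt n$ is thus invisible to them and causes regret $R\approx a\tau\sqrt n$.

The learner can also afford $R$ switches, and $1/a^2$ switches reveal the gap of a block. The adversary therefore takes $a\approx\min\{1,\sqrt{B/R}\}$.

Finally, the blocks must be too short to exploit, which requires $N\gtrsim\min\{nB,\ B\sqrt n/a,\ T\}$. Since $m\approx\rho N$, we get

$$
m\approx\min\{n^2,\ n^{3/2}/a,\ n\tau\}.
$$

The first term gives the second phase. The middle term gives the third phase when $a<1$ and the fourth when $a=1$. The last term gives the fifth phase.

### 3.4 Questions about Algorithm Design

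The construction avoids large gaps and long blocks. To match it, a learner must benefit from both.

**(Q1)** *Can switches measure the large gaps, leaving only the small ones to the extra observations?*

**(Q2)** *Can a learner profit from a lasting gap that is too weak to detect reliably, while losing little on other sequences?*

## 4 Learning from Both Sources of Feedback

### 4.1 Learning Algorithms and Upper Bounds

Our framework has three components.

**Looks and Probes.** A *look* spends $K-1$ extra observations to see all of $\ell_t$. A *probe* plays a uniformly random action $Q_t$ and yields, for every pair,

$$
y_t^{ij}=K\ell_t[Q_t]\big(\mathbb I\{Q_t=j\}-\mathbb I\{Q_t=i\}\big).
$$

This has mean $g_t^{ij}$ and absolute value at most $K$. A probe uses no budget and adds at most $3$ to the regret.

**Pairwise Hedge.** Exponential weights are updated once per batch from estimates of the gaps.

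**Bets.** Within a batch, the learner may shift probability between two actions in proportion to the product of their weights. The same product multiplies the variance term of Hedge, so the profit of a bet can cancel that term.

> **Algorithm 1: Batched Hedge with Bets**
>
> **Input:** batch length $H$ and learning rate $\eta$. Let $p_1$ be uniform.
>
> For each batch $b=1,\dots,\lfloor T/H\rfloor$:
>
> 1. In each round $t$, choose antisymmetric bets $z_t^{ij}\in[-1,1]$ and set $x_t[i]=p_b[i]\big(1+\sum_jp_b[j]z_t^{ij}\big)$.
> 2. Draw a nominal action with law $x_t$, maximally coupled with the previous nominal action. Play it unless round $t$ is a probe.
> 3. After the batch, form antisymmetric estimates $\widehat G_b^{ij}\in[-1/\eta,1/\eta]$ of $G_b^{ij}=\sum_{t\in b}g_t^{ij}$.
> 4. Set $r_b[i]=\sum_jp_b[j]\widehat G_b^{ij}$ and $p_{b+1}[i]\propto p_b[i]e^{\eta r_b[i]}$.
>
> Keep one action in any leftover rounds.

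We describe each instantiation for one pair and drop the superscript $ij$. All pairs share the same looks and probes.

**Instantiation via Looks.** Algorithm $\pi_{\rm look}$ uses

$$
H=\lceil(K-1)\tau\rceil,\qquad \mu=32+H/m^{1/3},\qquad \eta=c/\sqrt{\mu Hm},
$$

with $c$ small. It looks at one uniformly random round $u_b$ of each batch, and sets $v_b=g_{u_b}$ and $\widehat G_b=Hv_b$. Its bet is the sum of the following terms.

- A *steady bet* $16\eta\mu\operatorname{sgn}(v_b)$ runs throughout batch $b+1$.
- If $H|v_b|>\mu$, a *short bet* $32\eta H^2v_b^2\operatorname{sgn}(v_b)/\mu$ runs during the $\lceil\mu/|v_b|\rceil$ rounds after $u_b$.

**Proposition 2.** *Algorithm $\pi_{\rm look}$ makes at most $B$ extra observations and has expected regret $O(F_2\log T)$ on $\mathcal L_m$.*

The proof is in Appendix C.

**Instantiation via Looks and Probes.** Algorithm $\pi_{\rm mix}$ is used when $B\le F_1\le T^{2/3}$. Put

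$$
R=F_1,\qquad q=R/T,\qquad \eta=1/(R\ln^5T),\qquad \Lambda=C\sqrt{\ln T},
$$

with $C$ large. Let $H$ be the power of two in $[R/B,2R/B)$.

*Estimates.* Draw $Q_t$ for every round in advance, so that $y_t$ is defined even when it is not observed. The *detection scale* $D_t$ is the least $k\in\{1,2,4,\dots,H\}$ with $k<t$ and

$$
\Big|\sum_{s=t-k}^{t-1}y_s\Big|>2\Lambda\sqrt k.
$$

Set $D_t=\infty$ if there is no such $k$. For each $k\in\{1,2,4,\dots,H\}$, divide every batch into windows of length $k$. For a window $I$ and a round $t$, put

$$
Y_I=\sum_{t\in I}\mathbb I\{D_t=|I|\}\,y_t,\qquad Y_t'=\mathbb I\{D_t=\infty\}\,g_t.
$$

Draw independent coins $\zeta_I\sim\mathrm{Ber}(q)$ and $o_t\sim\mathrm{Ber}(1/\tau)$ in advance. If $\zeta_I=1$, probe in $I$ and in the preceding $|I|$ rounds. If $o_t=1$, look at round $t$ and probe in the preceding $H$ rounds. Call these probe rounds *reserved*. The learner can then compute

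$$
\widetilde G_b=\frac1q\sum_{I\subseteq b}\zeta_IY_I+\tau\sum_{t\in b}o_tY_t'.
$$

It obtains $\widehat G_b$ by clipping $\widetilde G_b$ to $[-1/\eta,1/\eta]$. This estimator answers (Q1).

*Bets.* We first define a *bettor* that reads a stream $\xi_1,\xi_2,\ldots\in[-1,1]$. For each power of two $L\le T$, it divides the stream into windows of length $L$ and computes

$$
\Pi_t^L=\prod_{\substack{s<t\\ s\text{ in the window of }t}}(1+\mathrm i\,\omega_L\xi_s),\qquad \omega_L=\frac1{4\sqrt{(1+qL)\ln T}},
$$

where $\mathrm i^2=-1$. It clips each $\frac12\operatorname{Im}\Pi_t^L$ to $[-1,1]$ and outputs the average over $L$. Up to a small error, the expected profit of a window is a positive multiple of $1-\cos\Theta$ for some angle $\Theta$. This is nonnegative on every sequence, which answers (Q2).

In each unreserved round, $\pi_{\rm mix}$ probes with probability $q$, using a fresh random action. It sets $\xi_t$ to the resulting estimate divided by $K$, or to zero if it does not probe.

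For each pair $i<j$ and integer $l\ge1$, a separate bettor runs on the unreserved rounds in which $w=p_b[i]p_b[j]$ lies in $[2^{-l},2^{1-l})$. The bet $z_t^{ij}$ is its output times $2^{-l}/w$. Bets are zero in reserved rounds.

**Proposition 3.** *Suppose $B\le F_1\le T^{2/3}$. Algorithm $\pi_{\rm mix}$ has expected regret $O(F_1\log^5T)$ on $\mathcal L_m$. For a constant $C_0$, it makes at most $C_0B\ln T$ extra observations with probability at least $1-T^{-3}$.*

The proof is in Appendix D.

*Proof of Theorem 1.* Proposition 1 is the lower bound. For the upper bound, let $B'=\lfloor B/(C_0\ln T)\rfloor$. As a function of the budget, $F(1)=T^{2/3}$ and $BF(B)$ is nondecreasing. If $B'=0$, batched EXP3 suffices, since its regret is $O(T^{2/3})$ (Arora et al., 2012). Otherwise $F(B')=O(F(B)\log T)$, and we evaluate all quantities at $B'$.

If $F=T^{2/3}$, use batched EXP3. If $F=F_2$, use $\pi_{\rm look}$. In the remaining case, $F_1<\min\{T^{2/3},F_2\}$. From $F_1^5\ge T^2\tau m$ and $F_1^3\le T^2$ we get $F_1\ge\sqrt{\tau m}$, so $F_1<\tau m^{1/3}$. Then

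$$
F_1^5\ge B'^2\tau^3m>B'^2F_1^3,
$$

so $F_1>B'$ and Proposition 3 applies. If $\pi_{\rm mix}$ would exceed the budget $B$, it keeps its current action until the end. This costs $O(T^{-2})$ in expectation. ∎

### 4.2 Impact of Feedback Type

Bandit feedback alone gives regret $\widetilde\Omega(T^{2/3})$ for every $m$, by Theorem 1 with $B=1$. For the other source, a simplified form of our lower bound gives the following benchmark (Appendix A.4).

**Proposition 4.** *A learner that sees at most $B$ losses in total has worst-case expected regret $\widetilde\Omega(\min\{T/\sqrt B,\ \tau m^{1/3}\})$ on $\mathcal L_m$.*

*Remark 2.* Since $B_3\le T^{2/3}$, either source alone gives regret $\widetilde\Omega(\min\{T^{2/3},\tau m^{1/3}\})$ when $B\le B_3$. This remains true if each extra observation comes with the bandit observation of its round, which at most doubles the total. By Table 1, using both sources is better by a power of $T$ whenever $T^\varepsilon B_1\le B\le T^{-\varepsilon}B_3$ for a fixed $\varepsilon>0$.

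## 5 Related Work

**Switching Costs and Additional Feedback.** Cheng et al. (2023) is the closest work, and Theorem 1 at $m=T$ recovers their rate for fixed $K$. Shi et al. (2022) study costly full feedback, and Cesa-Bianchi et al. (2026) classify feedback graphs. Gan (2026) determines the logarithmic factor for pure bandit feedback. Our lower bound uses the random walk of Dekel et al. (2014). Its information bound is in the spirit of the data processing inequalities of Braverman et al. (2016).

**Observation Budgets and Regular Sequences.** Worst-case rates under a total budget are due to Cesa-Bianchi et al. (2005) and Seldin et al. (2014). Mitra and Gopalan (2019) refine the label-efficient rates using the squared deviation of the losses from their mean, which can be linear in $T$ already for $m=2$. Thune and Seldin (2018) use one extra observation in every round to remove the common level. Rouyer et al. (2021) and Amir et al. (2022) treat switching costs with fixed expected gaps and no extra observations.

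**Negative Regret.** Paying for estimation error with short-term profit is an established idea. Bubeck et al. (2019) bias play toward recently good actions, and Gan (2026) uses detours to cancel correlation terms. Kapralov and Panigrahy (2011) and Daniely and Mansour (2019) build predictors that lose almost nothing against a default. Our steady bet is a form of optimistic prediction (Rakhlin and Sridharan, 2013). Sampling the scales of an estimator at random resembles the method of Rhee and Glynn (2015).

## 6 Conclusion

We determined the value of extra observations for every number of monotone pieces $m\ge2$, up to logarithmic factors. They begin to help at $B\approx\sqrt m+m/T^{1/3}$, and over a polynomial range of budgets they must be combined with bandit feedback. We have not optimized the dependence on $K$ or the logarithms. Adapting to an unknown $m$ also remains open.

## A Proofs of Propositions 1 and 4

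By duplicating an action, it suffices to treat two actions, named $\pm1$. We fix a deterministic learner and draw the losses at random. The learner is extended to real-valued losses by clipping what it sees.

Our gaps always lie in $[-1,1]$, so $|\mathrm{Reg}|\le2T$. Our sequences lie in $\mathcal L_m$ with probability $1-O(T^{-3})$. Conditioning on this event therefore changes the expected regret by $O(T^{-2})$, which we ignore.

### A.1 Two Lemmas

Put $d=\lfloor\log_2T\rfloor+1$, $\sigma=1/(100d)$ and $\kappa=100d/\sigma^2$. Let $\mathrm{pa}(t)$ be $t$ minus the largest power of two dividing $t$. A *walk* is a process with $W_0=0$ and independent increments $W_t-W_{\mathrm{pa}(t)}\sim\mathcal N(0,\sigma^2)$.

By Dekel et al. (2014, Lemma 2), each $W_t$ with $t\le T$ is a sum of at most $d$ increments, and each $s$ satisfies $\mathrm{pa}(t)<s\le t$ for at most $d$ values $t\le T$. Hence every sequence $(X_t)$ satisfies

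$$
\#\{t:X_t\ne X_{\mathrm{pa}(t)}\}\le d\cdot\#\{s:X_s\ne X_{s-1}\}.\tag{1}
$$

Write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\mathrm{TV}^2\le h^2\le\mathrm{KL}$.

**Lemma 1.** *Fix $v\in\mathbb R$, an action $A$ and a deterministic strategy. Let $P_\Delta$ be the law of its transcript on the losses*

$$
\ell_t[x]=v+W_t+\Delta\,\mathbb I\{x\ne A\},\qquad t=1,\dots,L.
$$

*Let $S'$ count the changes in $(A,X_1,\dots,X_L)$, and let $O$ be the event of an extra observation. Then*

$$
h^2(P_\Delta,P_0)\le3P_0(O)+\kappa\Delta^2\,\mathbb E_0S'.
$$

*Proof.* Stop the transcript at the first request, before it is answered. Set $X_0=A$, with observation $v$. Until the stop, the observation at $t$ minus the observation at $\mathrm{pa}(t)$ is conditionally Gaussian, with variance $\sigma^2$ and mean

$$
\Delta\big(\mathbb I\{X_t\ne A\}-\mathbb I\{X_{\mathrm{pa}(t)}\ne A\}\big).
$$

By the chain rule for KL and (1), the stopped laws have squared Hellinger distance at most $D=d\Delta^2\mathbb E_0S'/(2\sigma^2)$. In particular $P_\Delta(O)\le2P_0(O)+2D$. Stopping has no effect outside $O$, so

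$$
h^2(P_\Delta,P_0)\le D+P_0(O)+P_\Delta(O)\le3P_0(O)+3D.\qquad∎
$$

**Lemma 2.** *Let $0<\rho,\delta\le1/4$, $0<a\le\sigma/10$ and $\epsilon=a\rho\delta$. For each $\chi=\pm1$ there is a law of $(U,Z)\in\mathbb R\times\{-1,0,1\}$ with the following properties.*

*(a) $\mathbb P(Z\ne0)=\rho$ and $\mathbb E[aZ]=\chi\epsilon$.*

*(b) The law of $U^x=U-x(aZ-\chi\epsilon)/2$ depends on neither $x\in\{\pm1\}$ nor $\chi$.*

*(c) Fix $x,u$ and put $\pi_z^\chi=\mathbb P(Z=z\mid U^x=u)$. Then $\pi_0^\chi\ge1/2$, and for $z=\pm1$,*

$$
\frac\rho4\le\pi_z^\chi\le\rho,\qquad \Big|\pi_z^\chi-\frac\rho2(1+\chi z\delta)\Big|\le\frac{C\rho a}\sigma,\qquad |\pi_z^+-\pi_z^-|\le C\rho\delta.
$$

*Proof.* Let $f_0(u)=e^{-|u|/\sigma}/(2\sigma)$, and let $f_r$ be its convolution with the uniform law on $[-r/2,r/2]$. Define the joint density $j_z(u)$ of $(U,Z)$ by

$$
j_{\pm1}(u)=\frac\rho2\big(f_0(u)\pm\chi\delta f_\epsilon(u)\big),\qquad
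j_0(u)=f_a(u+\tfrac{\chi\epsilon}2)-j_1(u+\tfrac a2)-j_{-1}(u-\tfrac a2).
$$

The total mass is one and (a) holds. We check nonnegativity below.

By construction, $U-aZ/2$ has density $f_a(u+\chi\epsilon/2)$. Expanding in the distribution function of $f_0$ gives the identity

$$
\frac\epsilon a\big[f_\epsilon(u+\tfrac a2)-f_\epsilon(u-\tfrac a2)\big]=f_a(u+\tfrac\epsilon2)-f_a(u-\tfrac\epsilon2).
$$

Since $j_1-j_{-1}=\chi(\epsilon/a)f_\epsilon$, the density of $U+aZ/2$ is $f_a(u-\chi\epsilon/2)$. So both $U^{+1}$ and $U^{-1}$ have density $f_a$, which proves (b).

Finally,

$$
\pi_z^\chi=\frac{j_z\big(u+x(az-\chi\epsilon)/2\big)}{f_a(u)}.
$$

The function $\ln f_0$ is $(1/\sigma)$-Lipschitz. For $z=\pm1$, the values of $f_0$ and $f_\epsilon$ in the numerator are therefore within a factor $e^{\pm2a/\sigma}$ of $f_a(u)$. This gives the first two bounds in (c), and hence $\pi_0^\chi\ge1/2$ and nonnegativity. Changing $\chi$ moves the argument by $\epsilon$, so $|\pi_z^+-\pi_z^-|\le C\rho(\epsilon/\sigma+\delta)\le C\rho\delta$. ∎

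### A.2 Proposition 1 for $m\ge9\log_2T$

**Step 1: The instance.** Use $N=\lfloor T/L\rfloor$ blocks of length $L$, with zero losses in leftover rounds. Draw $\chi=\pm1$ uniformly. Given $\chi$, draw independent pairs $(U_b,Z_b)$ from Lemma 2 and independent walks $W^0,W^1,\dots,W^N$. In round $r$ of block $b$, action $x$ has loss

$$
\tfrac12+W_b^0+W_r^b+U_b-xaZ_b/2.
$$

By Gaussian and Laplace tail bounds, all losses lie in $[0,1]$ with probability $1-O(T^{-3})$.

Put $R_0=\epsilon NL$ and $\theta=1+\mathbb ES/R_0$. Our parameters will satisfy

$$
\kappa a^2\le\min\{1,B/R_0\},\tag{2}
$$

which also gives $a\le\sigma/10$.

Let $A_b$ be the first action in block $b$. Once it is chosen, append to the transcript

$$
V_b=W_b^0-A_b\chi\epsilon/2\qquad\text{and}\qquad U_b^{A_b}.
$$

Given this extended history and $Z_b=z$, the block is the experiment of Lemma 1 with $A=A_b$, $v=\frac12+V_b+U_b^{A_b}$ and $\Delta=A_baz$. Denote its law by $P_z$. This law does not depend on $\chi$. Given only $\chi$ and the extended history, the block has law $Q^\chi=\sum_z\pi_z^\chi P_z$.

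Let $h_b^2=\sum_{z=\pm1}h^2(P_z,P_0)$, and let $\nu_b$ be the $P_0$-probability of a switch inside block $b$. Since $P_0\le2Q^\chi$, Lemma 1 and (2) give

$$
\mathcal H:=\sum_b\mathbb Eh_b^2\le C\theta\min\{N,B\},\qquad
\mathcal V:=\sum_b\mathbb E\nu_b\le2\theta\min\{N,R_0\}.\tag{3}
$$

**Step 2a: Information.** We apply the chain rule to the laws $\mathbb P_\pm$ of the extended transcript given $\chi=\pm1$.

The variables $U_b^{A_b}$ contribute nothing, by Lemma 2(b). With $V_0=A_0=0$, the increment $V_b-V_{\mathrm{pa}(b)}$ is conditionally Gaussian with variance $\sigma^2$ and mean $-(A_b-A_{\mathrm{pa}(b)})\chi\epsilon/2$. By (1), these increments contribute at most $C\kappa\epsilon^2(\mathbb ES+1)$.

For the blocks,

$$
Q^+-Q^-=\sum_{z=\pm1}(\pi_z^+-\pi_z^-)(P_z-P_0),\qquad Q^-\ge\frac\rho4(P_z+P_0)\quad(z=\pm1).
$$

Bounding KL by the chi-square divergence gives

$$
\mathrm{KL}(Q^+\|Q^-)\le C\rho\delta^2\sum_{z=\pm1}\int\frac{(dP_z-dP_0)^2}{dP_z+dP_0}\le C\rho\delta^2h_b^2.
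$$

Using $\epsilon^2\le\rho\delta^2a^2$, (2) and (3), we conclude that

$$
\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le C\rho\delta^2B\theta.\tag{4}
$$

**Step 2b: Profit.** Let $Y_b=\sum_{t\in b}(X_t-A_b)$. We compare the learner with action $\chi$. Given $\chi$, the variable $aZ_b-\chi\epsilon$ is centered and independent of $A_b$. Therefore

$$
\mathbb E\,\mathrm{Reg}\ge\mathbb ES+\epsilon\sum_{t\le NL}\mathbb P(X_t\ne\chi)-\frac12\sum_b\mathbb E[Y_b(aZ_b-\chi\epsilon)].\tag{5}
$$

Given $\chi$ and the extended history, the $b$-th expectation in the last sum equals

$$
\big(a(\pi_1^\chi-\pi_{-1}^\chi)-\chi\epsilon\big)\mathbb E_{P_0}Y_b+\sum_{z=\pm1}\pi_z^\chi(az-\chi\epsilon)\big(\mathbb E_{P_z}Y_b-\mathbb E_{P_0}Y_b\big).
$$

We have $|Y_b|\le2(L-1)$, and $Y_b=0$ unless the learner switches inside the block. The inequality $|p-p'|\le(\sqrt p-\sqrt{p'})^2+2\sqrt{p'}\,|\sqrt p-\sqrt{p'}|$ and Cauchy–Schwarz give

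$$
|\mathbb E_{P_z}Y_b-\mathbb E_{P_0}Y_b|\le2(L-1)\big(h_b^2+2h_b\sqrt{\nu_b}\big).
$$

By Lemma 2(c), the last sum in (5) is thus at most

$$
C\rho a(L-1)\Big(\frac a\sigma\mathcal V+\mathcal H+\sqrt{\mathcal H\mathcal V}\Big)
\le C\theta\rho a(L-1)\sqrt{B\min\{N,B+R_0\}}.
$$

Here we used (3) and $(a/\sigma)^2\le B/R_0$.

Now $\mathbb P(X_t\ne\chi)\ge(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-))/2$ and $\rho aL=R_0/(\delta N)$. With (4), this yields

$$
\frac{\mathbb E\,\mathrm{Reg}}{R_0}\ge\theta-\frac12-C\theta\left(\sqrt{\rho\delta^2B}+\mathbb I\{L>1\}\frac{\sqrt{B\min\{N,B+R_0\}}}{\delta N}\right).\tag{6}
$$

Since $\theta\ge1$, the right side is at least $1/4$ when the expression in parentheses is below a small constant.

**Step 3: Parameters.** Put $\alpha=\min\{1,\sqrt{B/F}\}$ and $n=(F/(\alpha\tau))^2$. We claim that

$$
1\le n\le B,\qquad \min\{n^2,\ n^{3/2}/\alpha,\ n\tau\}\le m.\tag{7}
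$$

Note that $F_2\ge\tau$ and $\min\{T^{2/3},F_1\}^3\ge T\tau=B\tau^2$. So $F\ge\tau$ or $F^3\ge B\tau^2$.

- Suppose $F\ge B$. Then $n=F^3/(B\tau^2)\ge1$, and $F^3\le T^2$ gives $n\le B$. Also $n^2=F^6/(T^2\tau^2)$ and $n^{3/2}/\alpha=F^5/(T^2\tau)$. One of these is at most $m$, because $F\le F_1$.
- Suppose $F<B$. Then $\alpha=1$ and $n=F^2/\tau^2\ge1$. Since $F\le F_2$, either $n^{3/2}\le m$ or $n\tau\le m$. If $B\ge T^{2/3}$, either inequality gives $n\le B$. Otherwise $n\le B^4/T^2\le B$.

This proves (7). Take $C_1$ large, then $c_1$ small, and set

$$
a=\frac\alpha{\sqrt\kappa},\quad \delta=\frac1{4\sqrt n},\quad \rho=\frac{c_1n}B,\quad N_0=C_1B\min\Big\{n,\frac{\sqrt n}\alpha\Big\},\quad L=\max\Big\{1,\Big\lfloor\frac T{2N_0}\Big\rfloor\Big\}.
$$

Then $NL\ge T/2$ and $N\le\min\{T,4N_0\}$. If $L>1$, then also $N\ge N_0$.

It follows that $R_0=\Theta(F/\sqrt\kappa)$ and $R_0\le F$. Hence (2) holds and $B+R_0\le2B/\alpha^2$. The expression in parentheses in (6) is at most $\sqrt{c_1}+6/\sqrt{C_1}$. So $\mathbb E\,\mathrm{Reg}=\Omega(F/\log^{3/2}T)$.

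By (7), the expected number of active blocks is $\rho N\le4c_1C_1m\le m/20$. By a Chernoff bound, there are at most $m/3$ of them, except with probability $2^{-m/3}\le T^{-3}$. The gap then has at most $2m/3+1\le m$ constant pieces. ∎

### A.3 Proposition 1 for $2\le m<9\log_2T$

We have $F\le\sqrt m\min\{\tau,(T\tau)^{1/3}\}$, by using $F_2$ when $\tau\le\sqrt T$ and $F_1$ otherwise. So it suffices to prove a lower bound of $\widetilde\Omega(\min\{\tau,(T\tau)^{1/3}\})$.

Let $C_2$ be a large integer. If $\tau\le C_2$, constant losses $(0,1)$ or $(1,0)$ force regret $1/2$, which suffices. Otherwise put

$$
L=\lfloor\tau/C_2\rfloor,\qquad N=\lfloor T/L\rfloor\ge C_2B,\qquad a=c\kappa^{-1/2}\min\{1,(N/L)^{1/3}\}.
$$

In the null instance, both actions have loss $\frac12+W_r^b$ in round $r$ of block $b$. In alternative $(b,x)$, the loss of action $x$ is lowered by $a$ in block $b$. All these gaps have at most two monotone pieces.

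If $\mathbb ES\ge aL$ under the null, the regret there is at least $aL$. Otherwise, compare the null with alternative $(b,x)$ up to the end of block $b$. By Lemma 1 with $A=-x$, the squared Hellinger distance, averaged over $(b,x)$, is at most

$$
3B/N+\kappa a^2(1+aL/N)\le1/16.
$$

The average total variation distance is therefore at most $1/4$. Under the null, the fraction of block $b$ not spent on $x$ averages to $1/2$. Under the alternatives it thus averages to at least $1/4$, so the average regret is at least $aL/4$. Finally, $aL=\widetilde\Omega(\min\{\tau,(T\tau)^{1/3}\})$. ∎

### A.4 Proof of Proposition 4

Suppose $m\ge9\log_2T$. Set $n=\min\{B,m^{2/3}\}$ and $a=\alpha=1$, and choose $\delta,\rho,L$ as in Step 3. Use losses $(1-xZ_b)/2$, where the $Z_b$ are independent given $\chi$ and $\mathbb P(Z_b=z)=\rho(1+\chi z\delta)/2$ for $z=\pm1$.

The learner sees nothing in a block until its first observation. If $O$ is the event that it makes one, then

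$$
h^2(P_z,P_0)\le2P_0(O),\qquad |\mathbb E_{P_z}Y_b-\mathbb E_{P_0}Y_b|\le4(L-1)P_0(O).
$$

The calculations of Step 2 now give $\mathrm{KL}\le C\rho\delta^2B$ and profit at most $C\rho(L-1)B$. By (5), the regret is at least $\rho\delta NL/4=\Omega(\tau\sqrt n)$. As before, $\rho N\le m/20$.

For smaller $m$, use Appendix A.3 with $a=1/2$ and no walks. The average total variation distance is at most $B/N$, so the regret is $\Omega(\tau)$. ∎

## B Properties of Algorithm 1

Leftover rounds cost $O(H)$, which is within both claimed bounds, so we consider only full batches. In both instantiations, the sequence $(x_t)$ does not depend on the nominal actions. Given that sequence, the nominal action has law $x_t$ and changes with probability $\frac12\|x_t-x_{t-1}\|_1$.

Write $w_b^{ij}=p_b[i]p_b[j]$, and let $b(t)$ be the batch of round $t$.

**Lemma 3.** *Each $x_t$ is a probability vector. For every action $k$, with $b=b(t)$ in (9) and (10),*

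$$
\sum_br_b[k]\le\frac{\ln K}\eta+\eta\sum_{b,i,j}w_b^{ij}(\widehat G_b^{ij})^2,\tag{8}
$$

$$
\langle x_t,\ell_t\rangle-\ell_t[k]=\sum_jp_b[j]g_t^{kj}-\frac12\sum_{i,j}w_b^{ij}z_t^{ij}g_t^{ij},\tag{9}
$$

$$
\|x_t-x_{t-1}\|_1\le3\|p_b-p_{b(t-1)}\|_1+\sum_{i,j}w_b^{ij}|z_t^{ij}-z_{t-1}^{ij}|.\tag{10}
$$

*Moreover, $\|p_{b+1}-p_b\|_1\le4\eta\sum_{i,j}w_b^{ij}|\widehat G_b^{ij}|$.*

*Proof.* Nonnegativity follows from $|z_t^{ij}|\le1$. Antisymmetry gives $\sum_ix_t[i]=1$, identity (9), and $\langle p_b,r_b\rangle=0$.

The normalizer $\mathcal Z_b=\sum_ip_b[i]e^{\eta r_b[i]}$ therefore satisfies

$$
1\le\mathcal Z_b\le1+\eta^2\sum_ip_b[i]r_b[i]^2\le1+\eta^2\sum_{i,j}w_b^{ij}(\widehat G_b^{ij})^2.
$$

Telescoping $\ln p_b[k]$ proves (8). Inequality (10) follows from $\|p\otimes p-p'\otimes p'\|_1\le2\|p-p'\|_1$. Finally,

$$
\|p_{b+1}-p_b\|_1\le2\sum_ip_b[i]\,|e^{\eta r_b[i]}-1|\le4\eta\sum_ip_b[i]\,|r_b[i]|.\qquad∎
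$$

Call an interval *stable* for a gap $g$ if $\operatorname{sgn}g_t$ is constant on it and one of the following holds:

- $|g_t|\le1/T$ throughout, in which case we call it *negligible*;
- $\max|g_t|\le2\min|g_t|$.

Cutting each monotone piece at the levels $0$ and $\pm2^j/T$, $j\ge0$, partitions time into $M=O(m\log T)$ stable intervals. Every subsequence of $g$ inherits such a partition.

## C Proof of Proposition 2

There are at most $B/(K-1)$ batches, so the budget is respected. The quantities $\eta\mu$, $\eta H^2/\mu$ and $\eta H$ are all $O(c)$, and at most two short bets overlap. For small $c$, the bets and estimates are therefore admissible, and $w_{b+1}$ and $w_{b+2}$ are within a factor $2$ of $w_b$.

The estimates are conditionally unbiased. By Lemma 3, the expected regret is at most $(\ln K)/\eta$ plus the expected sum, over ordered pairs, of three terms:

- the *charges* $w_b\eta(H^2v_b^2+6H|v_b|)$;
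- the movement costs $\frac12w_{b(t)}|z_t-z_{t-1}|$;
- minus the profits $\frac12w_{b(t)}z_tg_t$.

Fix a pair. By the triangle inequality, we may count the movement of the steady bet and of each short bet separately.

**Steady bets.** These pay the charges with $H|v_b|\le\mu$, each of which is at most $2w_b\eta\mu H|v_b|$. If batches $b$ and $b+1$ lie in one non-negligible stable interval, the profit is at least

$$
\frac12\cdot\frac{w_b}2\cdot16\eta\mu\cdot\frac{H|v_b|}2=2w_b\eta\mu H|v_b|.
$$

If they lie in a negligible interval, the profit is nonnegative, and all such charges sum to $O(\eta\mu)$. There are at most $2M$ other batches, and each leaves a deficit of $O(\eta\mu H)$. The steady bet changes at most $M$ times, at cost $O(\eta\mu)$ each.

**Short bets.** These pay the charges with $H|v_b|>\mu$, each of which is at most $2w_b\eta H^2v_b^2$. Let $s=32\eta H^2v_b^2/\mu$ be the size of the bet.

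Suppose the bet ends within the stable interval containing $u_b$. Its profit is then at least $w_bs\mu/8$. Opening and closing it cost at most $2w_bs\le w_bs\mu/16$. The remainder is at least $2w_b\eta H^2v_b^2$, which pays the charge.

Otherwise, its loss, movement cost and charge total $O(\eta H^2|v_b|)$. In a stable interval with $\max|g_t|=\gamma$, this can happen only if $u_b$ is among the last $O(\mu/\gamma)$ rounds. Each round is selected with probability $1/H$. So the expected deficit is $O(\eta\mu H)$ per stable interval.

Altogether the expected regret is

$$
O(1/\eta+\eta\mu HM)=O(\sqrt{\mu Hm}\log T)=O(F_2\log T).\qquad∎
$$

## D Proof of Proposition 3

Put $\lambda=\tau/R$. We have $B\le R\le T^{2/3}$, $R^5\ge T^2\tau m$ and $R^6\ge T^2\tau^2m$. Together with $q\tau\le H<2q\tau$, these give

$$
q\lambda=1/B,\qquad \tau m\le R^2,\qquad H^2m\le4R^2,\qquad T\le R^2,\tag{11}
$$

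$$
\lambda^2\le H,\qquad \sqrt H/q\le2R,\qquad m\max\{\lambda^2,\lambda^3\}\le qHR.\tag{12}
$$

For the third inequality in (11), note that $T^4\ge R^6$ gives $m\le B^2$. The last inequality in (11) and the first two in (12) use $R^3\ge T\tau$.

Define

$$
\phi(g)=\lambda\min\{g^2,1/H\}+q\lambda g^2.
$$

By (11) and (12), $\phi(g)\le2|g|$ on $[-1,1]$. We show that $\phi$ bounds the second moment of the estimates from above and the profit of the bets from below.

### D.1 The Estimates

Let $\mathcal F_b$ be generated by the pre-drawn actions $Q_t$ and the coins belonging to batches before $b$. Then $p_b$ is $\mathcal F_b$-measurable.

**Lemma 4.** *For each pair, $\mathbb E[\widetilde G_b\mid\mathcal F_b]=G_b$ and $\sum_b\mathbb E|\widetilde G_b-\widehat G_b|=O(R)$. Moreover,*

$$
\sum_b\mathbb E[w_b\widehat G_b^2]\le CR\ln^3T\,\Big(R+\mathbb E\sum_tw_{b(t)}\phi(g_t)\Big).
$$

*Proof.* Condition on all the $Q_t$ and on the coins of earlier batches. Then $\widetilde G_b$ is a sum of independent terms. Its mean $\overline G_b$ and variance $V_b$ satisfy

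$$
\overline G_b=G_b+\sum_{t\in b}\mathbb I\{D_t<\infty\}(y_t-g_t),\qquad
V_b\le\frac1q\sum_{I\subseteq b}Y_I^2+\tau\sum_{t\in b}(Y_t')^2.
$$

Since $D_t$ depends only on earlier rounds, $\overline G_b-G_b$ is a martingale sum. This gives unbiasedness and $\mathbb E(\overline G_b-G_b)^2\le K^2H$. Also $|\overline G_b|\le KH$.

By Azuma's inequality, with probability at least $1-T^{-10}$, every interval $I$ of length $k\in\{1,2,4,\dots,H\}$ satisfies

$$
\Big|\sum_{t\in I}(y_t-g_t)\Big|\le\Lambda\sqrt k,\qquad
\Big|\sum_{t\in I}\mathbb I\{D_t=k\}(y_t-g_t)\Big|\le\Lambda\sqrt k.
$$

We work on this event. Its complement contributes $o(1)$ to all sums, because $|\widetilde G_b|=O(T^2)$ always.

**Undetected gaps are small or short.** For a window $I$ of length $k$ and a stable interval $J$, we claim that

$$
\sum_{t\in I\cap J}\mathbb I\{D_t\ge k\}\,g_t^2\le72\Lambda^2.\tag{13}
$$

Let $\gamma=\max_J|g_t|$. The claim is immediate if $\gamma^2k\le72\Lambda^2$, which covers negligible intervals. Otherwise choose a power of two $k'$ with $36\Lambda^2/\gamma^2<k'\le72\Lambda^2/\gamma^2<k$. After the first $k'$ rounds of $J$, the preceding $k'$ values of $y$ have a sum of absolute value at least

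$$
k'\gamma/2-\Lambda\sqrt{k'}>2\Lambda\sqrt{k'}.
$$

So $D_t\le k'<k$ in those rounds. At most $k'$ rounds contribute to (13), which proves the claim.

Let $n_b$ be the number of stable intervals meeting batch $b$. By (13) and Cauchy–Schwarz,

$$
Y_I^2\le C\Lambda^2|I|\,n_b,\qquad \sum_{t\in b}(Y_t')^2\le C\Lambda^2n_b.
$$

Summing over the $O(\log T)$ window lengths and using $H/q\le2\tau$ gives

$$
V_b\le C\tau n_b\ln^2T.\tag{14}
$$

Call batch $b\ge2$ *clean* if batches $b-1$ and $b$ lie in one stable interval.

**Batches that are not clean.** There are $O(M)$ of these, and their values $n_b$ sum to $O(M)$. By (14) and (11), their second moments sum to

$$
O(\tau M\ln^2T+H^2M)=O(R^2\ln^3T).
$$

Since $|\widetilde G_b-\widehat G_b|\le\eta\widetilde G_b^2$, their expected clipping errors sum to $O(R)$.

**Clean batches.** Let $\gamma$ be the maximum of $|g_t|$ on the stable interval. If $\gamma^2H\le\Lambda^2$, then $D_t=\infty$ throughout the batch, so $V_b\le\tau\sum_{t\in b}g_t^2$. Otherwise $g_t^2\ge1/H$ throughout, and (14) applies with $n_b=1$. In both cases,

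$$
V_b\le C\tau\ln^2T\sum_{t\in b}\min\{g_t^2,1/H\}.
$$

Also $G_b^2\le H\sum_{t\in b}g_t^2\le2Rq\lambda\sum_{t\in b}g_t^2$. The terms $\mathbb E(\overline G_b-G_b)^2$ sum to $O(T)=O(R^2)$. These bounds prove the second-moment claim.

It remains to bound clipping in clean batches. By (12), $|Y_I|/q\le C\Lambda R$. If $\gamma>6\Lambda/\sqrt H$, then $D_t\le H$ throughout the batch and $Y_t'=0$. Otherwise $\tau|Y_t'|\le6\Lambda R$, again by (12).

Thus every summand of $\widetilde G_b$ is $O(\Lambda R)$, while $V_b=O(R^2\ln^2T)$ and $|\overline G_b|=O(R)$. Bernstein's inequality gives $|\widetilde G_b|\le CR\ln^{3/2}T<1/\eta$ with probability at least $1-T^{-10}$. The expected clipping errors of clean batches therefore sum to $o(1)$. ∎

### D.2 The Bets

**Lemma 5.** *Let $g$ be a deterministic sequence in $[-1,1]$, of length at most $T$, with at most $M$ stable intervals. Let $\xi_t\in[-1,1]$ be independent, with $\mathbb E\xi_t=qg_t/K$ and $\mathbb P(\xi_t\ne0)\le q$. Then the outputs $z_t$ of the bettor satisfy*

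$$
\mathbb E\sum_t|z_t-z_{t-1}|\le4R,\qquad
\mathbb E\sum_tz_tg_t\ge\frac c{\ln^{3/2}T}\sum_t\phi(g_t)-CR.
$$

*Proof.* At each scale, the output changes only after a nonzero $\xi_t$, or at the end of a window containing one. This proves the first bound.

**Clipping is negligible.** With probability at least $1-T^{-10}$, a window of length $L$ contains at most $20(1+qL)\ln T$ nonzero entries. In that case $|\Pi_t^L|\le e^{5/8}<2$, and no clipping occurs. Also $\mathbb E|\Pi_t^L|^2\le(1+q\omega_L^2)^L\le e$. By Cauchy–Schwarz, clipping changes each expected output by $O(T^{-5})$.

**One window.** Put $\beta_L=q\omega_L/K$. By independence, $e_t:=\mathbb E\Pi_t^L=\prod_{s<t}(1+\mathrm i\beta_Lg_s)$, where $s$ ranges over the window. Multiplying by the next factor decreases the real part by $\beta_Lg_t\operatorname{Im}e_t$. If $e_{\rm end}$ is the product over the whole window, then

$$
\sum_tg_t\operatorname{Im}e_t=\frac{1-\operatorname{Re}e_{\rm end}}{\beta_L}\ge\frac{1-\cos\Theta}{\beta_L}-\beta_LL,\qquad
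\Theta=\sum_t\arctan(\beta_Lg_t).\tag{15}
$$

Here we used $1\le|e_{\rm end}|\le1+\beta_L^2L$, which holds because $\beta_L^2L\le1$. The bound also holds for an incomplete last window.

At each scale, the terms $\beta_LL$ sum to at most $2qT=2R$. The cosine terms are nonnegative, so we may keep any subset of them.

**One stable interval.** Consider a non-negligible stable interval of length $s$, with $\max|g_t|=\gamma$. Put

$$
\psi(s)=\min\{qs,\sqrt{qs}\},\qquad \Gamma=s\min\{\gamma,\gamma^2\psi(s)\}.
$$

Take the largest power of two $L\le\max\{1,s/4\}$ with $\beta_LL\gamma\le1$. The value $L=1$ always qualifies. Windows contained in the interval cover at least $s/2$ rounds. In each of them $\beta_LL\gamma/4\le|\Theta|\le1$. Their cosine terms in (15) therefore sum to at least $cs\gamma\cdot\beta_LL\gamma$.

By maximality, either $\beta_LL\gamma>1/2$ or $L>s/8$. Since $\beta_LL\ge c\psi(L)/\sqrt{\ln T}$, that sum is at least $c\Gamma/\sqrt{\ln T}$. Averaging over the scales gives

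$$
\mathbb E\sum_tz_tg_t\ge\frac c{\ln^{3/2}T}\sum\Gamma-CR,\tag{16}
$$

where the sum is over the non-negligible stable intervals.

**Comparison with $\phi$.** We bound the two parts of $s\phi(\gamma)$ separately.

- If $\psi(s)\ge\lambda$, then $s\lambda\min\{\gamma^2,1/H\}\le\Gamma$, using $\lambda\le\sqrt H$. Otherwise $s<\max\{\lambda,\lambda^2\}/q$, and (12) gives $s\lambda/H\le R/m$.
- If $s\ge\lambda$, then $\psi(s)\ge q\lambda$, and so $sq\lambda\gamma^2\le\Gamma$. Both steps use $q\lambda\le1$. Otherwise $sq\lambda\gamma^2\le\lambda\le R/m$, by (11).

So $s\phi(\gamma)\le2\Gamma+2R/m$. Negligible intervals contribute at most $2$ to $\sum_t\phi(g_t)$. Hence $\sum_t\phi(g_t)\le2\sum\Gamma+O(R\log T)$, and (16) completes the proof. ∎

### D.3 Completing the Proof

The number of looks is binomial with mean at most $B$, so the budget claim follows from a Chernoff bound. The expected number of reserved rounds is at most

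$$
2qT(1+\log_2H)+BH=O(R\log T).
$$

There are at most $R$ other probes in expectation. All probes together therefore cost $O(R\log T)$.

Condition on all the randomness of the estimator. This fixes the weights and the reserved rounds. Each bettor then runs on a deterministic subsequence of its gap, with independent inputs, so Lemma 5 applies. On the rounds of bettor $l$, the product $w_{b(t)}z_t$ equals $2^{-l}$ times its output, and $2^{-l}\ge w_{b(t)}/2$. We sum over $l$, using $\sum_l2^{-l}=1$, and use $\phi\le2$ on reserved rounds. For each pair this gives

$$
\mathbb E\sum_tw_{b(t)}z_tg_t\ge\frac c{\ln^{3/2}T}\,\mathbb E\sum_tw_{b(t)}\phi(g_t)-CR.\tag{17}
$$

The nominal action switches $O(R\log T)$ times in expectation, for the following reasons.

- The weights change only after a batch in which some coin equals one. The expected number of such coins is at most $2qT+B\le3R$.
- Transitions into or out of a reserved round number $O(R\log T)$ in expectation.
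- All other transitions contribute $O(R)$, by (10) and Lemma 5.

Put $\Phi=\mathbb E\sum_t\sum_{i\ne j}w_{b(t)}^{ij}\phi(g_t^{ij})\ge0$. Combining (8), (9), Lemma 4 and (17) yields

$$
\mathbb E\,\mathrm{Reg}\le\frac{\ln K}\eta+\Big(C\eta R\ln^3T-\frac c{\ln^{3/2}T}\Big)\Phi+O(R\log T).
$$

Since $\eta R=\ln^{-5}T$, the coefficient of $\Phi$ is negative for large $T$. The expected regret is therefore $O(R\log^5T)=O(F_1\log^5T)$. ∎
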